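# A sharp weight decay threshold for the adaptive tangent kernel of deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Bordelon and Pehlevan describe infinitely wide networks trained with weight decay $\lambda$ at richness $\gamma$ by an adaptive neural tangent kernel (aNTK), which they characterize through fixed point equations. We determine how far this characterization extends with depth. For linear networks with $L\ge2$ hidden layers, whitened data and unit-norm labels, we prove that the aNTK vanishes above a sharp threshold
$$\lambda_c\asymp\min\{\gamma^{2L/(L+1)},\ \gamma\sqrt L\},$$
with absolute constants. The fixed point equations give the correct threshold up to a critical richness of order $\sqrt L$. Beyond it they overestimate the threshold, by a factor that diverges with $\gamma$. For two hidden layers we solve these infinite-width dynamics in closed form, starting from independent Gaussian weights. The solution is a Fredholm determinant whose first zero fixes the limit of $\lambda_c/\gamma$. For ReLU networks of fixed depth $L\ge2$, nondegenerate data and $\gamma\ge1$, we show that the transition occurs at $\lambda\asymp\gamma$, with constants that depend on the depth and the data.

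## 1 Introduction

Infinite-width limits are among the few settings in which the outcome of neural network training can be written down. In the lazy regime the outcome is regression with a fixed kernel (Jacot et al., 2018). Lauditi et al. (2025) extended this picture to feature learning. For gradient flow with weight decay, they send the width and then the training time to infinity and obtain regression with a data-dependent kernel, the aNTK.

Computing this kernel requires a whole training trajectory. Weight decay erases the initial weights, so they also derive fixed point equations in which the initialization does not appear, and propose solving these directly. In a solvable example with one hidden layer, the equations have a nonzero solution exactly when $\lambda<\gamma$, in agreement with their simulations.

We ask how much richness a *deep* network needs for its aNTK to be nonzero, and whether the fixed point equations can tell. A deep network has to build its features before its initial weights decay. The time this takes is invisible to the fixed point equations, and at large richness it decides the outcome. Our contributions are as follows.

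1. For deep linear networks on whitened data we prove a sharp threshold $\lambda_c$. It equals the fixed point threshold below a critical richness $\gamma_*$ and is strictly smaller above it (Theorem 1).
2. We show that the time needed to build features is $\Theta(L^{-3/2})$. This determines $\lambda_c$ and $\gamma_*$ up to absolute constants at every depth and richness (Theorem 2).
3. For linear networks with two hidden layers and whitened data, we solve the training dynamics in closed form (Theorem 3).
4. For linear networks on general nondegenerate data, we find the exact slope of the threshold as $\gamma\to\infty$ (Theorem 4). For ReLU networks on such data with $\gamma\ge1$, we locate the transition up to constants (Theorem 5).

### 1.1 Related works

**Deep linear dynamics.** The known exact solutions at depth assume balanced or aligned initial weights (Saxe et al., 2014). Solutions by matrix Riccati equations concern one hidden layer (Fukumizu, 1998; Braun et al., 2022). For independent Gaussian weights, Bordelon & Pehlevan (2022; 2025) derived mean field equations, which they solve numerically or perturbatively at depth.

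The closest rigorous work is by Chizat et al. (2024), who identify the infinite-width limit with a deterministic linear network on sequence spaces. Lemma 1 below is a version of their result. To our knowledge, this limit has not previously been solved in closed form beyond one hidden layer.

**Weight decay and collapse.** Lewkowycz & Gur-Ari (2020) showed that weight decay sends lazy infinite-width predictors to zero. Ziyin et al. (2022) computed the minima of regularized deep linear networks and showed that the origin becomes a local minimum at depth. Recent work gives thresholds for global minimizers and stationary points (Kamber & Parhi, 2026; arXiv:2612.27377; arXiv:2612.44264). Our static threshold $\lambda_{\rm fp}$ is of this kind, and we claim no novelty for it. Our subject is the threshold selected by training.

**Techniques.** Trading weight decay for a change of time follows Li & Arora (2020). Kumar & Haupt (2024) study gradient ascent on the output of a homogeneous network. The conservation laws we use appear in Arora et al. (2018). Jelassi et al. (2023) found the scale $L^{-3/2}$ for a single gradient step, whereas Theorem 2 concerns the whole nonlinear trajectory. Its lower bound uses a bootstrap in the style of Du & Hu (2019). The formula in Theorem 3 has the form of Dyson's (1976) formula in inverse scattering.

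## 2 Preliminaries

We use the parameterization of Lauditi et al. (2025), divide every weight by $\sqrt N$, and write $\gamma$ for their $\gamma_0$. The network has $L\ge2$ hidden layers of width $N$ and weights $\theta=(W_0,\dots,W_L)$:
$$h_1(x)=W_0x/\sqrt D,\qquad h_{\ell+1}(x)=W_\ell\,\phi(h_\ell(x)),\qquad f(x)=h_{L+1}(x)/\gamma\in\mathbb R .$$
The initial weights $\theta^0$ have independent $\mathcal N(0,1/N)$ entries. Given $P$ training points in $\mathbb R^D$, we study
$$\dot\theta=-\gamma^2\nabla\mathcal L-\lambda\theta,\qquad \mathcal L=\tfrac12\sum_{\mu}\Delta_\mu^2,\qquad \Delta_\mu=y_\mu-f(x_\mu). \tag{1}$$
The kernels are $\Phi^0_{\mu\nu}=x_\mu\cdot x_\nu/D$ and
$$\Phi^\ell_{\mu\nu}=\langle\phi(h_\ell(x_\mu)),\phi(h_\ell(x_\nu))\rangle,\qquad K_{\mu\nu}=\langle\nabla h_{L+1}(x_\mu),\nabla h_{L+1}(x_\nu)\rangle .$$
The aNTK is $\lim_{t\to\infty}\lim_{N\to\infty}K$.

We write $\|\cdot\|$ for operator norms and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. The flow *collapses* if $\|W_\ell\|\to0$ for every $\ell$. The predictor, the hidden kernels and $K$ then tend to zero. Throughout,
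$$\kappa=L+1,\qquad \alpha=\frac{L-1}{L+1},\qquad q=1+\alpha=\frac{2L}{L+1}.$$

**The infinite-width linear network.** Let $\phi(h)=h$. Place $D$ roots at layer $1$ and one root at layer $L$. A *walk* starts at a root and makes finitely many steps, possibly none, between adjacent layers in $\{1,\dots,L\}$. Let $\mathcal H_\ell$ be the Hilbert space whose orthonormal basis is the set of walks ending at layer $\ell$. Let $A_\ell$ append the step $\ell\to\ell+1$ and let $B_\ell$ append the step $\ell+1\to\ell$. Set
$$W^0_\ell=A_\ell+B_\ell^\top:\mathcal H_\ell\to\mathcal H_{\ell+1},\qquad 1\le\ell<L. \tag{2}$$
Let $W_0^0$ send an orthonormal basis of $\mathbb R^D$ to the first $D$ roots, and let $W_L^0$ read the coordinate of the last root.

**Lemma 1.** *For a linear network and each finite $t$, the outputs and kernels converge in probability as $N\to\infty$ to those of the flow (1) started from these operators.*

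**The escape flow.** Take $D=1$ in this model and put
$$F=W_L\cdots W_0,\qquad h_\ell=W_{\ell-1}\cdots W_0,\qquad g_\ell=(W_L\cdots W_\ell)^\top,\qquad h_0=g_{L+1}=1 .$$
The *escape flow* $\Theta(s)$ is gradient ascent on $F$ from $\theta^0$:
$$\frac{dW_\ell}{ds}=g_{\ell+1}h_\ell^\top,\qquad 0\le\ell\le L. \tag{3}$$
It depends only on $L$, and it blows up at a finite time $T_L$ (Lemma 3). We write $F(s)=F(\Theta(s))$ and
$$b_L=\frac1{(L-1)\,T_L}.$$

## 3 Infinitely wide deep linear networks on whitened data

In this section $\phi(h)=h$, $\Phi^0=I$ and $|y|=1$. This is the setting in which Lauditi et al. solve their Bayesian kernel.

### 3.1 The threshold

The fixed point equations express stationarity of (1). A nonzero stationary point has outputs $fy$, where the scalar $f\in(0,1)$ solves
$$\Lambda(f):=\gamma^q f^\alpha(1-f)=\lambda . \tag{4}$$
The function $\Lambda$ is maximal at $f_m=(L-1)/(2L)$. Hence nonzero fixed points exist exactly for $\lambda\le\lambda_{\rm fp}:=\Lambda(f_m)$, and $\gamma^q/4\le\lambda_{\rm fp}\le\gamma^q$. Let $f_-\le f_+$ be the roots of (4).

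**Theorem 1.** *Consider the infinite-width linear network with $L\ge2$, $\Phi^0=I$ and $|y|=1$. For every $\gamma>0$ there is $\lambda_c\in(0,\lambda_{\rm fp}]$ with the following properties.*

*(a) If $\lambda>\lambda_c$, the flow collapses. If $0<\lambda<\lambda_c$, the training outputs converge to $f_+y$ and, with $\sigma=(\gamma f_+)^{1/\kappa}$,*
$$\Phi^\ell\to\sigma^{2\ell}yy^\top\quad(1\le\ell\le L),\qquad K\to\sigma^{2L}(I+Lyy^\top).$$

*(b) The threshold satisfies*
$$\tfrac14\min\{\gamma^q,b_L\gamma\}\le\lambda_c\le\min\{\gamma^q,b_L\gamma\},\qquad \lambda_c\ge b_L\big(\gamma-b_L^{1/\alpha}\big).$$
*In particular $\lambda_c/\gamma\to b_L$ as $\gamma\to\infty$.*

*(c) There is $\gamma_*\in[2b_L^{1/\alpha},\,11b_L^{1/\alpha}]$ such that $\lambda_c=\lambda_{\rm fp}$ for $\gamma<\gamma_*$ and $\lambda_c<\lambda_{\rm fp}$ for $\gamma>\gamma_*$.*

*Derivation sketch.* Homogeneity gives $\theta(t)=e^{-\lambda t}\Theta(s(t))$ on the part of the network that learns. The training outputs are $f(t)y$, where
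$$\dot s=\gamma(1-f)\,e^{-(L-1)\lambda t},\qquad f=e^{-\kappa\lambda t}F(s)/\gamma,\qquad s(0)=0. \tag{5}$$
The clock $s$ can advance by at most $\gamma/((L-1)\lambda)$, and the network survives only if $s$ approaches $T_L$. Appendix B gives the full proof.

The substitution $\theta=\gamma^{1/\kappa}\tilde\theta$ shows that the fixed points, their predictors and their ranking by the regularized loss depend only on $\varepsilon=\lambda/\gamma^q$. The trained network does not. Fix $\varepsilon<1/4$. By Theorem 1, the aNTK predictor has $f_+\ge1-2\varepsilon$ when $\gamma<\gamma_*$, and is zero when $\gamma>(b_L/\varepsilon)^{1/\alpha}$. So no rule that selects a solution from the rescaled fixed point equations alone can compute the aNTK.

### 3.2 Dependence on depth

**Theorem 2.** *For every $L\ge2$,*
$$\tfrac1{21}L^{-3/2}\le T_L\le248\,L^{-3/2}.$$
*Consequently, in the setting of Theorem 1 and with absolute constants,*
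$$b_L\asymp\sqrt L,\qquad \gamma_*\asymp\sqrt L,\qquad \lambda_c\asymp\min\{\gamma^{2L/(L+1)},\gamma\sqrt L\}.$$

*Derivation sketch.* Each of the $L$ layer updates is amplified by a product of initial weights, which has norm $O(\sqrt L)$. This gives the lower bound. For the upper bound, all coordinates in the basis of walks are nonnegative. Keeping only walks that turn at most once yields a discrete form of $Z''\ge Z^2/2$, with the layer index as the variable. Its solution becomes large within $L$ layers once $s\gtrsim L^{-3/2}$. Appendix C gives the full proof.

### 3.3 Exact solution for two hidden layers

Let $I_1$ be the modified Bessel function. Let $\Omega_s$ be the integral operator on $L^2(0,s)$ with kernel
$$\Omega(x,x')=\frac12\int_{|x-x'|}^{x+x'}\frac{I_1(2r)}{r}\,dr,$$
and put $\tau(s)=\det(I-\Omega_s)$.

**Theorem 3.** *For $L=2$, the time $T_2$ is the first positive zero of $\tau$, and $1.11<T_2<1.17$. For $0\le s<T_2$, the escape flow satisfies*
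$$|h_1|^2=|g_2|^2=-(\ln\tau)'',\qquad F=-\tfrac12(\ln\tau)''',\qquad |h_2|^2=|g_1|^2=\tfrac12\big(F'-|h_1|^4\big).$$

With the scalar equation (5), this gives the learning curve on whitened data for every $\gamma>0$ and $\lambda\ge0$. The kernel-label overlaps are $y^\top\Phi^\ell y=e^{-2\ell\lambda t}|h_\ell(s)|^2$. Without weight decay, (5) is the quadrature $t=\int_0^s dr/(\gamma-F(r))$. With weight decay, Theorem 1 gives $\lambda_c=\gamma/T_2+O(1)$ as $\gamma\to\infty$, whereas $\lambda_{\rm fp}$ grows like $\gamma^{4/3}$.

*Derivation sketch.* At infinite width, the initialization is exactly symmetric under exchanging the input and the readout. This symmetry and a conservation law turn the equation for the middle layer into a Riccati equation with constant coefficients. Linearizing it gives a rank-one perturbation of an explicitly solvable boundary value problem. Appendix D gives the full proof.

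## 4 General data and ReLU networks

The constant $b_L$ also governs linear networks on data that are not whitened.

**Theorem 4.** *Consider the infinite-width linear network with $L\ge2$ on any dataset with $y^\top\Phi^0y>0$. Fix $\rho>0$ and let $\lambda=\rho\gamma$. For all sufficiently large $\gamma$:*

*(a) if $\rho>b_L\sqrt{y^\top\Phi^0y}$, the flow collapses;*

*(b) if $\rho<b_L\sqrt{y^\top\Phi^0y}$, then $\limsup_{t\to\infty}\mathcal L<|y|^2/2$, so it does not collapse.*

For ReLU networks we prove bounds that are uniform in width and time, so they hold for any infinite-width limit. A *solution* of (1) is then an absolutely continuous curve satisfying it almost everywhere, where backpropagation may use any slope in $[0,1]$ at a zero preactivation. Let $\Phi^L_{\rm init}$ be the infinite-width last-layer kernel at initialization.

**Theorem 5.** *Let $\phi$ be ReLU, let $L\ge2$, and suppose $y^\top\Phi^L_{\rm init}y>0$. There are $c,C>0$, depending only on $L$ and the data, such that the following holds for each $\gamma\ge1$ with probability tending to one as $N\to\infty$.*

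*(a) If $\lambda\ge C\gamma$, every solution has $\max_\ell\|W_\ell(t)\|\le3e^{-\lambda t/2}$ for all $t\ge0$.*

*(b) If $\lambda\le c\gamma$, every solution has $\mathcal L(t)\le|y|^2/2-c/\gamma$ for all $t\ge1/\gamma$.*

The gap with the fixed points therefore persists for ReLU. Suppose some finite network of depth $L$ interpolates the data. Rescaling it shows that, at any larger width, every minimizer of $\gamma^2\mathcal L+\lambda|\theta|^2/2$ has loss $O(\lambda/\gamma^q)$. For $\gamma\ll\lambda\ll\gamma^q$, the best fixed point fits the data almost perfectly while the aNTK is zero.

*Derivation sketch.* The regularized loss is of order $\lambda N$ at initialization, so its decrease says nothing at infinite width. Lemma 2 replaces it with an energy inequality whose error is $O(\lambda)$ at every width. Appendix E gives the full proofs.

## 5 Discussion

In deep linear networks on whitened data, the nonzero fixed point $f_+$ correctly describes training throughout $0<\lambda<\lambda_{\rm fp}$ only up to richness of order $\sqrt L$. Beyond that, the initialization still decides the predictor, although weight decay removes it from the final weights. At large richness, the weight decay that such a network tolerates scales as $\gamma\sqrt L$.

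Our closed form covers two hidden layers. For $L\ge3$ we determine $T_L$ only up to constants, and we do not know whether $L^{3/2}T_L$ converges. For ReLU networks we prove neither a sharp threshold nor its dependence on depth. The Bayesian kernel of Lauditi et al. takes the limits in the opposite order, and our results do not concern it.

## References

- Arora, S., Cohen, N., Hazan, E. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- Bordelon, B., Pehlevan, C. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
- Bordelon, B., Pehlevan, C. Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. ICML, 2025.
- Braun, L., Dominé, C., Fitzgerald, J., Saxe, A. Exact learning dynamics of deep linear networks with prior knowledge. NeurIPS, 2022.
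- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. Infinite-width limit of deep linear neural networks. Comm. Pure Appl. Math., 2024.
- Du, S., Hu, W. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
- Dyson, F. Fredholm determinants and inverse scattering problems. Comm. Math. Phys., 1976.
- Geman, S. A limit theorem for the norm of random matrices. Ann. Probab., 1980.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Jelassi, S., Hanin, B., Ji, Z., Reddi, S., Bhojanapalli, S., Kumar, S. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- Kamber, A., Parhi, R. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.
- Kumar, A., Haupt, J. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.
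- Lauditi, C., Bordelon, B., Pehlevan, C. Adaptive kernel predictors from feature-learning infinite limits of neural networks. arXiv:2502.07998, 2025.
- Lewkowycz, A., Gur-Ari, G. On the training dynamics of deep networks with $L_2$ regularization. NeurIPS, 2020.
- Li, Z., Arora, S. An exponential learning rate schedule for deep learning. ICLR, 2020.
- Saxe, A., McClelland, J., Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- Voiculescu, D. Limit laws for random matrices and free products. Invent. Math., 1991.
- Ziyin, L., Li, B., Meng, X. Exact solutions of a deep linear network. NeurIPS, 2022.
- Landau theory of regularized neural networks: critical exponents and initialization. arXiv:2612.27377.
- Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.

## A The infinite-width flow

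Write $\Gamma=-\gamma^2\nabla\mathcal L$ and $\theta(t)=e^{-\lambda t}\theta^0+V(t)$. Then $\dot V=\Gamma-\lambda V$ and $V(0)=0$.

**Lemma 2.** *Consider a linear or ReLU network of finite width, or the infinite-width linear network. If $\|W_\ell^0\|\le3$ for all $\ell$, then*
$$\gamma^2\mathcal L(t)+\frac\lambda2|V(t)|^2+\frac12\int_0^t|\dot V|^2\le\gamma^2\mathcal L(0)+9\kappa P\lambda . \tag{6}$$

*Proof.* The chain rule holds almost everywhere along a solution. For ReLU this is because an absolutely continuous function has derivative zero almost everywhere on its zero set. With $E=\gamma^2\mathcal L+\lambda|V|^2/2$ we get
$$\dot E=-|\dot V|^2+\lambda e^{-\lambda t}\langle\Gamma,\theta^0\rangle .$$
Each of the $\kappa$ blocks of $\Gamma$ has rank at most $P$. By duality of the trace and operator norms, with $a=3\sqrt{\kappa P}$,
$$|\langle\Gamma,\theta^0\rangle|\le a|\Gamma|\le a(|\dot V|+\lambda|V|).$$
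Since $V(0)=0$, Fubini's theorem gives $\int_0^t\lambda e^{-\lambda r}|V|\,dr\le\int_0^te^{-\lambda r}|\dot V|\,dr$. Therefore
$$E(t)-E(0)\le\int_0^t\big(-|\dot V|^2+2a\lambda e^{-\lambda r}|\dot V|\big)\,dr\le-\frac12\int_0^t|\dot V|^2+a^2\lambda .\qquad\square$$

For linear networks the vector field is polynomial, so it is Lipschitz on operator-norm balls, with constants independent of the width. Solutions are therefore unique, and by (6) they exist for all time.

*Proof of Lemma 1.* We use two standard facts about independent $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries.

- Their operator norms tend to $2$ (Geman, 1980).
- The normalized trace of a word in these matrices and their transposes converges in probability to the number of noncrossing pairings that match each letter with its transpose (asymptotic freeness; Voiculescu, 1991).

The same number is the diagonal entry at a root of the corresponding word in the operators (2). Indeed, every appended step must later be removed, in last-in, first-out order.

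The columns of $W_0^0$ and the vector $(W_L^0)^\top$ are independent $\mathcal N(0,I/N)$ vectors, independent of the square matrices. So inner products between words applied to these vectors converge in probability to their values in the walk model.

After finitely many Euler steps for (1), each weight is a multiple of its initial value plus a finite sum of outer products of such vectors. The outputs and kernels are polynomials in the inner products, so they converge. By (6), the exact solutions remain in a ball independent of $N$ on $[0,t]$, with probability tending to one. The Euler error is therefore uniform in $N$, and letting the step size tend to zero proves the lemma. $\square$

**Lemma 3.** *Along the escape flow, $F(s)>0$ for $s>0$, and*
$$F'\ge\kappa F^q,\qquad T_L\le s+\frac{F(s)^{-\alpha}}{L-1}. \tag{7}$$
*As $s\uparrow T_L$, the norm $R=|W_0|$ tends to infinity, and*
$$\|W_\ell\|\sim R,\qquad |h_\ell|\sim R^\ell,\qquad |g_\ell|\sim R^{\kappa-\ell},\qquad F\sim R^\kappa,\qquad F'\sim\kappa F^q .$$

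*Proof.* We have $F(0)=0$, $F'=\sum_{\ell=0}^L|g_{\ell+1}|^2|h_\ell|^2$ and $F'(0)=\kappa$. The product of the $\kappa$ summands is $\prod_{\ell=1}^L|g_\ell|^2|h_\ell|^2$. This is at least $F^{2L}$ because $\langle g_\ell,h_\ell\rangle=F$. The arithmetic–geometric mean inequality gives the first part of (7), and integration gives the second.

The operators $W_\ell^\top W_\ell-W_{\ell-1}W_{\ell-1}^\top$ are conserved by (3). Hence $\|W_\ell\|^2=R^2+O(1)$. Since $R$ is increasing and $T_L$ is finite, $R\to\infty$. The conservation laws also give
$$W_{j-1}^\top(W_j^\top W_j)^kW_{j-1}=(W_{j-1}^\top W_{j-1})^{k+1}+O(R^{2k}).$$
Applying this repeatedly yields $|h_\ell|^2=R^{2\ell}+O(R^{2\ell-2})$ for $\ell\le L+1$, which includes $h_{L+1}=F$. The estimate for $g_\ell$ is symmetric, and the one for $F'$ follows. $\square$

## B Proof of Theorem 1

**Stationary points.** At a nonzero stationary point, the equation for $W_0$ and $\Phi^0=I$ give $\lambda f(x_\mu)=|W_L\cdots W_1|^2\Delta_\mu$. So the outputs are $fy$ with $0\le f<1$.

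Let $v=\sum_\mu y_\mu x_\mu/\sqrt D$, a unit vector. Stationarity makes each $W_\ell$ a rank-one map whose row space is spanned by its input $W_{\ell-1}\cdots W_0v$. Pairing the equation for $W_\ell$ with $W_\ell$ shows that all layers have the same norm $\sigma$, with $\lambda\sigma^2=\gamma^2f(1-f)$. Hence $\gamma f=\sigma^\kappa$, which gives (4). Conversely, each root of (4) yields an aligned rank-one stationary point.

**Reduction.** Choose the basis of $\mathbb R^D$ so that $v$ is sent to the first root. Walks from different roots span orthogonal subspaces that are invariant under (2).

On the walks from the first and last roots, solve $\dot\theta=\gamma(1-f)\nabla F-\lambda\theta$ with $f=F(\theta)/\gamma$. On all other walks, let the weights decay as $e^{-\lambda t}$. The resulting network computes $f(t)\,v\cdot x/\sqrt D$, so its residual is $(1-f)y$. It therefore solves (1), and by uniqueness it is the solution.

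By homogeneity, $\dot f=|\nabla F|^2(1-f)-\kappa\lambda f$, so $0\le f<1$. Since $\nabla F$ is homogeneous of degree $L$, the curve $e^{\lambda t}\theta(t)$ is the escape flow run with the clock (5). In particular $s(t)<T_L$ for all $t$. For $t>0$,
$$\dot f=\kappa f\,\big[\chi(s)\Lambda(f)-\lambda\big],\qquad \chi=\frac{F'}{\kappa F^q}\ge1, \tag{8}$$
and $\chi(s)\to1$ as $s\uparrow T_L$ by Lemma 3.

**Possible limits.** If $s(\infty)<T_L$, the flow collapses. Otherwise (8) reads $\dot f=\kappa f(\Lambda(f)-\lambda)+o(1)$. At late times, a level where $f(\Lambda(f)-\lambda)\ne0$ can be crossed in only one direction. So $f$ converges, and its limit is $0$, $f_-$ or $f_+$.

In this second case Lemma 3 gives $\|W_\ell(t)\|\sim(\gamma f)^{1/\kappa}$ on the part that learns. Thus $f\to0$ implies collapse, and $f\to f_+$ gives the kernels in (a). We say that the flow *survives* if $\lim f>0$, and let $\lambda_c$ be the supremum of the surviving values of $\lambda$.

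**Upper bound.** Survival requires a root of (4). It also requires $T_L=s(\infty)\le\gamma/((L-1)\lambda)$. Hence
$$\lambda_c\le\min\{\lambda_{\rm fp},\,b_L\gamma\}. \tag{9}$$

**Lower bound.** Fix $\delta\in(0,1)$ and suppose $\lambda<\Lambda(\delta)$. By (8), $f$ never falls below $\delta$ once it has reached it. So if the flow collapses, then $f<\delta$ at all times, and (5) gives
$$T_L\ge s(\infty)\ge\frac{(1-\delta)\gamma}{(L-1)\lambda}.$$
It follows that
$$\lambda_c\ge(1-\delta)\min\{\gamma^q\delta^\alpha,\ b_L\gamma\}. \tag{10}$$
Taking $\delta=1/2$ gives the first lower bound in (b). Taking $\delta=b_L^{1/\alpha}/\gamma$ gives the second, which is trivial if this $\delta$ is at least $1$. Together with (9), this proves (b).

**Monotonicity.** Use $a=\gamma^{-1/\kappa}e^{-\lambda t}$ as the independent variable. Then (5) becomes
$$-\frac{ds}{da}=\frac{\gamma^q}{\lambda}\,a^{L-2}\big(1-a^\kappa F(s)\big),\qquad f=a^\kappa F(s), \tag{11}$$
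with $s=0$ at $a=\gamma^{-1/\kappa}$. The right side is positive along solutions, and $F$ is increasing.

Fix $\gamma$ and let $\lambda_1<\lambda_2$. Scalar comparison shows that, at every $a$, the value of $f$ for $\lambda_1$ is at least its value for $\lambda_2$. If $\lambda_2$ survives, the limit for $\lambda_1$ is thus at least $f_-(\lambda_2)>f_-(\lambda_1)$. It must be $f_+(\lambda_1)$. This proves (a).

Now fix $\lambda/\gamma^q$. Decreasing $\gamma$ leaves the equation (11) unchanged and starts it at a larger $a$, which can only increase $s$. So $\lambda_c/\lambda_{\rm fp}$ is nonincreasing in $\gamma$. Let $\gamma_*$ be the supremum of those $\gamma$ for which this ratio equals one. Equation (9) and equation (10) with $\delta=f_m$ give
$$\frac{b_L^{1/\alpha}}{f_m}\le\gamma_*\le\frac{b_L^{1/\alpha}}{f_m(1-f_m)^{1/\alpha}}.$$
Finally, $1/4\le f_m<1/2$ and $(1-f_m)^{-1/\alpha}=(1+\alpha)^{1/\alpha}\le e$. This proves (c). $\square$

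## C Proof of Theorem 2

Let $H_\ell(s,r)=\langle h_\ell(s),h_\ell(r)\rangle$ and $\Pi_{n\ell}=W^0_{n-1}\cdots W^0_\ell$, with $\Pi_{nn}=I$. Integrating (3) and iterating over layers gives, for $1\le n\le L$,
$$h_n(s)=h_n(0)+\sum_{\ell=1}^n\int_0^sH_{\ell-1}(s,r)\,\Pi_{n\ell}\,g_\ell(r)\,dr . \tag{12}$$
The mirror-image formula holds for $g_n$. Here $h_n(0)$ is the walk that goes straight up from the first root, and $g_\ell(0)$ is the walk that goes straight down from the last root.

### C.1 Lower bound

We first show that $\|\Pi_{n\ell}\|\le3\sqrt L$. Take a unit vector $\xi_\ell\in\mathcal H_\ell$. For $\ell\le j<n$ define
$$\xi_{j+1}=W_j^0\xi_j,\qquad \eta_{j+1}=B_j^\top\cdots B_\ell^\top\xi_\ell .$$
The isometries $A_{j-1}$ and $B_j$ have orthogonal ranges. Hence $\xi_{j+1}=A_j\xi_j+\eta_{j+1}$, and
$$|\xi_{j+1}|^2\le|\xi_j|^2+1+2|\xi_j|\,|A_j^\top\eta_{j+1}|,\qquad |A_j^\top\eta_{j+1}|^2\le|\eta_{j+1}|^2-|\eta_{j+2}|^2,$$
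where $\eta_{n+1}=0$. The second inequality telescopes to $\sum_j|A_j^\top\eta_{j+1}|^2\le1$. By Cauchy–Schwarz, $X=\max_j|\xi_j|$ satisfies $X^2\le L+2X\sqrt L$. So $X\le3\sqrt L$.

Let $m(s)$ be the maximum of $|h_\ell(r)|$ and $|g_\ell(r)|$ over $1\le\ell\le L$ and $r\le s$. By (12) and its mirror image,
$$m(s)\le1+3L^{3/2}s\,m(s)^3 .$$
For $s\le L^{-3/2}/21$ this excludes $m(s)=3/2$. Since $m$ is continuous and $m(0)=1$, it stays below $3/2$. By (3) the weights remain bounded, so $T_L\ge L^{-3/2}/21$.

### C.2 Upper bound

The initial weights have nonnegative entries in the basis of walks, and the vector field (3) maps nonnegative weights to nonnegative weights. So all coordinates are nonnegative and nondecreasing. In particular $g_\ell(r)\ge g_\ell(0)$ coordinatewise.

For $k\le n$, let $e_{k,n}$ be the walk that descends from the last root to layer $k$ and then ascends to layer $n$. In $\Pi_{n\ell}g_\ell(0)$, the factors first remove some downward steps and then append upward steps. Thus
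$$\Pi_{n\ell}\,g_\ell(0)=\sum_{k=\ell}^ne_{k,n}.$$
Define
$$Y_k(s)=\sum_{\ell=1}^k\int_0^sH_{\ell-1}(s,r)\,dr,\qquad Z_k(s)=\int_0^sY_k(r)\,dr .$$
By (12), $h_n(s)\ge h_n(0)+\sum_{k=1}^nY_k(s)e_{k,n}$ coordinatewise. The walks on the right are distinct, so
$$H_n(s,r)\ge1+\sum_{k=1}^nY_k(s)Y_k(r).$$
Integrating in $r$ gives $Y_{n+1}-Y_n\ge s+\sum_{k\le n}Y_kZ_k$. Since $Y_kZ_k=(Z_k^2/2)'$, a second integration gives
$$Z_{n+1}-Z_n\ge\frac{s^2}2+\frac12\sum_{k=1}^nZ_k^2\quad(0\le n<L),\qquad Z_0=0. \tag{13}$$

Set $s=62L^{-3/2}$. We may assume $s<T_L$, and we claim that $Z_L(s)\ge1$.

At $n=\lceil L/2\rceil$, (13) gives $Z_n\ge z_0:=Ls^2/4$. If $Z_n\ge z$, it also gives $Z_{n+j}\ge z+z^2j^2/4$. So a lower bound $z\le1$ doubles within $\lceil2/\sqrt z\rceil\le3/\sqrt z$ layers. The number of further layers needed to reach $1$ is at most
$$\sum_{i\ge0}\frac3{\sqrt{2^iz_0}}\le\frac{20.5}{s\sqrt L}\le\frac L3\le\lfloor L/2\rfloor .$$
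This proves the claim.

The walk $e_{L,L}$ is the last root, and $Y_L$ is nondecreasing. Hence $F(s)\ge Y_L(s)\ge Z_L(s)/s\ge1/s$. By (7),
$$T_L\le s+s^\alpha\le s\big(1+L^{3/(L+1)}\big)\le4s=248L^{-3/2}.$$
The remaining statements follow from Theorem 1, because $1/\alpha=1+2/(L-1)$ and $L^{1/(L-1)}\le2$. $\square$

## D Proof of Theorem 3

**Symmetry.** For $L=2$, each of $\mathcal H_1$ and $\mathcal H_2$ contains exactly one walk of each length $n\ge0$. Identify both spaces with $\ell^2(\mathbb N_0)$ by length. Then $W_0^0=(W_2^0)^\top=e_0$, and $W_1^0$ is the symmetric operator
$$Je_n=e_{n+1}+e_{n-1},\qquad e_{-1}=0 .$$
By uniqueness, the flow preserves $W_0=W_2^\top=:z$ and $W_1=W_1^\top=:W$. So (3) becomes
$$z'=Wz,\qquad W'=zz^\top .$$
The operator $W^2-zz^\top$ is conserved. Therefore
$$W'=W^2-J^2+e_0e_0^\top,\qquad W(0)=J. \tag{14}$$
The moments $\langle e_0,J^{2n}e_0\rangle$ are the Catalan numbers, and the odd moments vanish. Hence
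$$M(r):=\langle e_0,e^{rJ}e_0\rangle=\sum_{n\ge0}\frac{r^{2n}}{n!\,(n+1)!}=\frac{I_1(2r)}r .$$

**Linearization.** Fix $s<T_2$. Let $X$ solve $X'(x)=W(s-x)X(x)$ on $[0,s]$ with $X(0)=I$. Each $X(x)$ is invertible, and (14) gives
$$-X''+J^2X=e_0e_0^\top X,\qquad X'(s)=JX(s),\qquad X'(0)=W(s).$$
Consider the operator $-\partial_x^2+J^2$ with boundary conditions $\xi(0)=0$ and $\xi'(s)=J\xi(s)$. A homogeneous solution with $\xi(0)=0$ satisfies $\xi'-J\xi=e^{-xJ}\xi'(0)$, so this operator is injective. Its Green function is
$$\mathcal G(x,x')=e^{\max(x,x')J}\,\frac{\sinh(\min(x,x')J)}{J}=\frac12\int_{|x-x'|}^{x+x'}e^{rJ}\,dr,$$
where the quotient is defined by its power series. Indeed, $\mathcal G$ satisfies both boundary conditions, and its derivative jumps by $-I$ at $x=x'$. Note that $\langle e_0,\mathcal Ge_0\rangle=\Omega$. We obtain
$$X(x)=e^{xJ}+\int_0^s\mathcal G(x,x')\,e_0e_0^\top X(x')\,dx' . \tag{15}$$

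The operator $I-\Omega_s$ is invertible. To see this, suppose $\Omega_s\psi=\psi$ and put $\xi=\int_0^s\mathcal G(\cdot,x')e_0\psi(x')\,dx'$. Then $\langle e_0,\xi\rangle=\psi$. So $\xi$ satisfies the same second-order equation as $X$, and the same condition at $s$. Hence $\xi(x)=X(x)X(s)^{-1}\xi(s)$. Since $\xi(0)=0$, we get $\xi=0$ and $\psi=0$. Invertibility follows from compactness of $\Omega_s$.

Define $Q\psi=\int_0^se^{xJ}e_0\,\psi(x)\,dx$. Multiplying (15) by $e_0^\top$ gives $e_0^\top X(\cdot)=(I-\Omega_s)^{-1}Q^\top$. Differentiating (15) at $x=0$ then gives
$$W(s)=J+Q(I-\Omega_s)^{-1}Q^\top . \tag{16}$$

**The determinant.** For $r\ge0$ define $S_r:L^2(0,\infty)\to\ell^2$ by
$$S_r\psi=\int_0^re^{(r-x)J}e_0\,\psi(x)\,dx .$$
The map $r\mapsto S_r$ is continuous in Hilbert–Schmidt norm. So $\tilde\Omega_s=\int_0^sS_r^\top S_r\,dr$ is positive, nondecreasing in $s$, and continuously differentiable in trace norm. Its kernel is supported on $[0,s]^2$, where it equals
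$$\int_{\max(x,x')}^sM(2r-x-x')\,dr=\Omega(s-x,s-x').$$
The reflection $x\mapsto s-x$ thus carries $(\Omega_s,Q)$ to $(\tilde\Omega_s,S_s)$. By Jacobi's formula and (16),
$$-(\ln\tau)'=\operatorname{Tr}\big[(I-\tilde\Omega_s)^{-1}S_s^\top S_s\big]=\operatorname{Tr}\big(W(s)-J\big)=\int_0^s|z|^2 .$$
Therefore $|z|^2=-(\ln\tau)''$. The other formulas follow from $h_1=g_2=z$, $h_2=g_1=Wz$, $(|z|^2)'=2F$ and $F'=2|Wz|^2+|z|^4$.

We have shown that $\tau\ne0$ on $[0,T_2)$. If also $\tau(T_2)\ne0$, then (16) would bound $W$, and hence $z$, up to time $T_2$. This contradicts blow-up. So $T_2$ is the first zero of $\tau$, or equivalently the first $s$ with $\|\Omega_s\|=1$.

**Numerical bounds.** We have
$$\|\Omega_s\|\le\operatorname{Tr}\Omega_s=\sum_{n\ge0}\frac{4^ns^{2n+2}}{(2n+1)(2n+2)\,n!\,(n+1)!},$$
which is less than $0.98$ at $s=1.11$. The Rayleigh quotient of $\psi(x)=x$, keeping the first four terms of $M$, gives
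$$\|\Omega_s\|\ge\tfrac25s^2+\tfrac6{35}s^4+\tfrac8{189}s^6+\tfrac2{297}s^8,$$
which exceeds $1$ at $s=1.17$. $\square$

## E Proofs of Theorems 4 and 5

Constants in this appendix depend only on $L$ and the data. Let $r(t)=\max_\ell\|W_\ell(t)\|$. If $\gamma\ge1$ and $r\le4$, the residuals are bounded, so $|\Gamma|\le C_0\gamma r^L$. Duhamel's formula and Gronwall's inequality give the following criterion. If $r(t_0)<R\le4$ and $\lambda\ge2C_0\gamma R^{L-1}$, then
$$r(t)\le r(t_0)\,e^{-\lambda(t-t_0)/2}\qquad\text{for all }t\ge t_0. \tag{17}$$

*Proof of Theorem 4.* Let $v=\sum_\mu y_\mu x_\mu/\sqrt D$, so that $|v|^2=y^\top\Phi^0y$. In the time variable $u=\gamma t$,
$$\frac{d\theta}{du}=\sum_\mu\big(y_\mu-\gamma^{-1}h_{L+1}(x_\mu)\big)\nabla h_{L+1}(x_\mu)-\rho\theta .$$
As $\gamma\to\infty$, the solution converges to that of the equation without the $\gamma^{-1}$ term, uniformly on compact subintervals of the latter's lifetime. The blocks of $\Gamma$ have rank at most $P$, so $V$ and $dV/du$ converge in Hilbert–Schmidt norm.

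Take the first root along $v$. As in Appendix B, the part of the limiting solution that learns is $e^{-\rho u}\Theta(s(u))$, where
$$s(u)=|v|\,\frac{1-e^{-(L-1)\rho u}}{(L-1)\rho}.$$

If $\rho>b_L|v|$, then $s(\infty)<T_L$ and the limiting solution tends to zero. Choose $R\le4$ with $\rho\ge2C_0R^{L-1}$. For large $\gamma$ the true solution reaches $r<R$, and (17) gives collapse.

If $\rho<b_L|v|$, the limiting solution blows up at a finite value of $u$. By Cauchy–Schwarz, $\int_0^u|dV/du|^2\ge|V(u)|^2/u$, which is unbounded. So there is $u_0$ such that, for all large $\gamma$,
$$\int_0^{u_0/\gamma}|\dot V|^2\,dt=\gamma\int_0^{u_0}|dV/du|^2\,du\ge2(9\kappa P\rho+1)\gamma .$$
By (6), $\mathcal L(t)\le|y|^2/2-1/\gamma$ for all $t\ge u_0/\gamma$. $\square$

*Proof of Theorem 5.* With probability tending to one, $r(0)\le3$. Part (a) is then (17) with $R=4$.

For (b), write $y^\top\Phi^L_{\rm init}y=16m^2$ with $m>0$. The readout block of $\Gamma$ is $\gamma p^\top$, where
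$$p=\sum_\mu\Delta_\mu\,\phi(h_L(x_\mu)).$$
The initial outputs tend to zero in probability. So $\mathcal L(0)\to|y|^2/2$, and $|p(0)|\ge3m$ with probability tending to one. On $\{r\le4\}$, the vector $p$ is Lipschitz in the weights for the operator norm, uniformly in $N$ and in $\gamma\ge1$.

Let $\lambda\le\gamma$ and $t\le\epsilon/\gamma$, where $\epsilon\le1$ is a small constant. Then $|V(t)|$ and $\max_\ell\|W_\ell(t)-W^0_\ell\|$ are $O(\epsilon)$. For $\epsilon$ small enough, $|p(t)|\ge2m$ and $|V(t)|\le m$. Hence $|\dot V|\ge\gamma|p|-\lambda|V|\ge\gamma m$ on this interval. By (6), for all $t\ge1/\gamma$,
$$\mathcal L(t)\le\mathcal L(0)-\frac{\epsilon m^2}{2\gamma}+\frac{9\kappa P\lambda}{\gamma^2}.$$
Taking $c=\min\{1,\ \epsilon m^2/(72\kappa P)\}$ proves (b). $\square$
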